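\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\newcommand{\mdiv}{\mathop{\widetilde{\mathrm{div}}}\nolimits}

\begin{document}

\title{Matrix quadratic risk of invariant estimators for a normal mean matrix with known or unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive a formula for the matrix quadratic risk of general invariant estimators of an $n\times p$ normal mean matrix, with known or unknown covariance. It extends a formula of Matsuda, which covers estimators of gradient form with known covariance. For known covariance, we obtain necessary and sufficient conditions for domination among singular value shrinkage estimators with constant weights. In particular, for $n\ge p+2$, Stein's estimator dominates the maximum likelihood estimator if and only if $n\ge p+1+\sqrt{2(p-1)(p-2)}$. For unknown covariance, the Efron--Morris estimator no longer dominates the maximum likelihood estimator, whatever its shrinkage constant. We construct an estimator that does. When $n$ and the degrees of freedom of the covariance estimate are at least $2p$, its guaranteed risk reduction is within an absolute constant factor of the best among all dominating estimators, simultaneously for all bounds on the singular values of the signal.
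\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$, $n\ge p$, be a random matrix with unknown mean $M$, whose rows are independent normal vectors with a common positive definite covariance matrix $\Sigma$. Along with $X$ we observe $S=Z^\top Z/m$, where $m\ge p$ and $Z\in\R^{m\times p}$ is independent of $X$ and has independent $\mathrm{N}_p(0,\Sigma)$ rows. We write $m=\infty$ for the case of known covariance, in which we normalize $S=\Sigma=I_p$ and read $1/m$ as zero. The matrix quadratic risk of an estimator $\hat M=\hat M(X,S)$ is
\[
R(M,\Sigma,\hat M)=\E\,(\hat M-M)^\top(\hat M-M).
\]
One estimator dominates another if its risk is no larger in the L\"owner order $\preceq$ at every parameter value. We call $\hat M$ \emph{matrix minimax} if it dominates the maximum likelihood estimator $X$, that is, if $R\preceq n\Sigma$ everywhere. Such an estimator is at least as accurate as $X$ for every linear combination of the columns of $M$.

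Earlier results on this risk concern known covariance or independent columns. Abu-Shanab, Kent and Strawderman \cite{AKS} showed that suitably damped column-wise James--Stein estimators are matrix minimax, and asked what survives when $\Sigma$ has to be estimated. Matsuda and Strawderman \cite{MS} proved matrix minimaxity of the Efron--Morris estimator \cite{EM72} and of Bayes estimators with matrix superharmonic priors. The closest work is that of Matsuda \cite{M23}, who computed the risk of $X+\widetilde\nabla h(X)$ for $m=\infty$, where $\widetilde\nabla h$ is the gradient of an orthogonally invariant function. That paper leaves open the extensions to general invariant estimators and to unknown covariance. For the scalar risk $\tr(\Sigma^{-1}R)$ both extensions are classical \cite{Stein74,Konno,TK15}. Bilodeau and Kariya \cite{BK} treated unknown covariance under a different matrix risk, of size $n\times n$, in which $\Sigma^{-1}$ stands between the two factors.

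We consider estimators that are invariant in the sense that
\begin{equation}\label{inv}
\hat M(PXQ,Q^\top SQ)=P\hat M(X,S)Q
\end{equation}
for all $P\in O(n)$ and all nonsingular $Q$. If $m=\infty$, then $Q$ is restricted to $O(p)$ and \eqref{inv} is orthogonal invariance. Our main result, Theorem~\ref{th_main}, gives the matrix quadratic risk of these estimators under an explicit regularity condition, and so provides both extensions asked for in \cite{M23}. The difficulty for $m<\infty$ is that integration by parts produces a nonsymmetric matrix, whose eigenvalues do not control the L\"owner order. A reflection argument shows that it can be replaced, in expectation, by a symmetric matrix with the same eigenvalues.

Section~\ref{sec:div} contains the derivative formulas and Section~\ref{sec:risk} the risk formula. In Section~\ref{sec:known} we settle the three questions on Stein's estimator raised in \cite{M23}. In particular, the sufficient condition $n\ge 3p-1$ for its matrix minimaxity is replaced by the exact threshold, which is about $(1+\sqrt2)p$, and the bound $n\ge p+2$ suggested there fails for every $p\ge3$. In Section~\ref{sec:unknown} we show that estimating the covariance changes the problem qualitatively. No matrix minimax estimator, invariant or not, has a risk reduction bounded away from zero over the matrices of rank one. We determine the order of the reduction that remains possible and attain it with an explicit estimator.

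\section{Matrix divergence formulas}\label{sec:div}

Throughout, $a=n-p-1$ and $W=X^\top X$. The operator norm is $\|\cdot\|$ and the $k$-th largest singular value is $\sigma_k(\cdot)$. Products and quotients of vectors are taken componentwise. Choose a nonsingular $V$ such that
\begin{equation}\label{diag}
V^\top SV=I_p,\qquad V^\top WV=\Lambda=\dg(\lambda).
\end{equation}
Almost surely we can take $\lambda$ in $\cC=\{\lambda\in\R^p:\lambda_1>\dots>\lambda_p>0\}$, and then $V$ is unique up to the signs of its columns. For $m=\infty$, \eqref{diag} is the spectral decomposition of $W$. We first recall the standard form of invariant estimators.

\begin{lemma}
An estimator satisfying \eqref{inv} is almost surely equal to
\begin{equation}\label{est}
\hat M_\psi=X-XV\dg(\psi/\lambda)V^{-1}
\end{equation}
for some function $\psi=\psi(\lambda)$ from $\cC$ to $\R^p$.
\end{lemma}

\begin{proof}
Put $X_0=(\Lambda^{1/2},O)^\top\in\R^{n\times p}$. By \eqref{diag}, $XV=PX_0$ for some $P\in O(n)$, so $\hat M(X,S)=P\hat M(X_0,I_p)V^{-1}$. For each diagonal sign matrix $J$, the pair $(X_0,I_p)$ is fixed by the transformations $(\dg(J,\pm I_{n-p}),J)$. Hence the upper $p\times p$ block of $\hat M(X_0,I_p)$ is diagonal and the lower block is zero. This gives \eqref{est}.
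\end{proof}

We use the matrix divergence of \cite{MS} and one operator on functions of $\lambda$.

\begin{definition}
For $g:\R^{\nu\times p}\to\R^{\nu\times p}$, let $\mdiv_Y g$ be the $p\times p$ matrix with entries
\[
(\mdiv_Y g)_{ij}=\sum_{r=1}^{\nu}\frac{\partial g_{rj}(Y)}{\partial Y_{ri}}.
\]
\end{definition}

\begin{definition}
For a locally Lipschitz $u:\cC\to\R^p$, write $\partial_k=\partial/\partial\lambda_k$ and let
\[
(\cD u)_k=2\,\partial_k u_k+\sum_{l\ne k}\frac{u_k-u_l}{\lambda_k-\lambda_l}.
\]
\end{definition}

Identities involving derivatives are understood almost everywhere. The next lemma is the matrix Laplacian computation of \cite{M23}, which builds on \cite{Stein74}, without the assumption that the vector field is a gradient.

\begin{lemma}\label{lem_div}
Fix a positive definite $p\times p$ matrix $B$. For $Y\in\R^{\nu\times p}$, let $U^\top BU=I_p$ and $U^\top Y^\top YU=\dg(\mu)$, where the $\mu_k$ are distinct and arranged in a fixed order. If $\phi=\phi(\mu)\in\R^p$ is locally Lipschitz, then
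\[
\mdiv_Y\bigl(YU\dg(\phi)U^{-1}\bigr)=U\dg(\alpha)U^{-1},
\]
where
\begin{equation}\label{alpha}
\alpha_k=\nu\phi_k+2\mu_k\frac{\partial\phi_k}{\partial\mu_k}+\sum_{l\ne k}\mu_l\frac{\phi_k-\phi_l}{\mu_k-\mu_l}.
\end{equation}
\end{lemma}

\begin{proof}
If $g(Y)=g_0(YU_0)U_0^{-1}$ for a constant matrix $U_0$, the chain rule gives
\[
\mdiv g(Y)=U_0\,(\mdiv g_0)(YU_0)\,U_0^{-1}.
\]
Take for $U_0$ the value of $U$ at the point under consideration. We may then assume that $B=I_p$, and that $U=I_p$ and $A:=Y^\top Y=\dg(\mu)$ at that point.

Let $F=U\dg(\phi)U^\top$. The differential $\rd U$ is antisymmetric at our point. Differentiating $A=U\dg(\mu)U^\top$ and $F$ therefore yields $\rd\mu_j=\rd A_{jj}$, $\rd F_{jj}=\rd\phi_j$ and
\[
\rd F_{lj}=\frac{\phi_j-\phi_l}{\mu_j-\mu_l}\,\rd A_{lj}\qquad(l\ne j).
\]
Also $\partial A_{lj}/\partial Y_{ri}=\delta_{il}Y_{rj}+\delta_{ij}Y_{rl}$, where $\delta_{ij}$ is the Kronecker delta. Consequently,
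\begin{align*}
(\mdiv_Y YF)_{ij}&=\nu F_{ij}+\sum_{r,l}Y_{rl}\frac{\partial F_{lj}}{\partial Y_{ri}}\\
&=\nu\phi_j\delta_{ij}+2A_{ij}\frac{\partial\phi_j}{\partial\mu_i}
+\sum_{l\ne j}\frac{\phi_j-\phi_l}{\mu_j-\mu_l}(\delta_{il}A_{lj}+\delta_{ij}A_{ll}).
\end{align*}
Since $A$ is diagonal, this equals $\delta_{ij}\alpha_j$.
\end{proof}

\begin{lemma}\label{lem_two}
For a locally Lipschitz $u:\cC\to\R^p$,
\begin{align}
\mdiv_X\bigl(XV\dg(u/\lambda)V^{-1}\bigr)&=V\dg(au/\lambda+\cD u)V^{-1},\label{divX}\\
\mdiv_Z\bigl(ZV\dg(u)V^{-1}\bigr)&=V\dg(mu-\lambda\cD u)V^{-1}\qquad(m<\infty).\label{divZ}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{divX}, apply Lemma~\ref{lem_div} with $Y=X$, $B=S$, $\mu=\lambda$ and $\phi=u/\lambda$, and use
\[
\lambda_k\partial_k\phi_k=\partial_ku_k-\phi_k,\qquad
\lambda_l(\phi_k-\phi_l)=u_k-u_l-(\lambda_k-\lambda_l)\phi_k.
\]
For \eqref{divZ}, take $Y=Z$, $B=W$, $U=V\Lambda^{-1/2}$, $\mu_k=m/\lambda_k$ and $\phi=u$. In this case $\mu_k\,\partial/\partial\mu_k=-\lambda_k\partial_k$ and $\mu_l/(\mu_k-\mu_l)=-\lambda_k/(\lambda_k-\lambda_l)$.
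\end{proof}

\section{Risk formula}\label{sec:risk}

The risk will be expressed through the matrix
\[
\Gamma=(\Sigma^{-1/2}W\Sigma^{-1/2})^{1/2}\,\Sigma^{1/2}V\Lambda^{-1/2}.
\]
It is orthogonal by \eqref{diag}, and $\Gamma=V$ when $m=\infty$. The following lemma symmetrizes the right-hand sides of \eqref{divX} and \eqref{divZ}.

\begin{lemma}\label{lem_sym}
Let $\Sigma=I_p$ and let $u:\cC\to\R^p$ be bounded and measurable. Then $V\dg(u)V^{-1}$ is integrable and
\[
\E\,[V\dg(u)V^{-1}]=\E\,[\Gamma\dg(u)\Gamma^\top].
\]
\end{lemma}

\begin{proof}
We may assume $m<\infty$. From $\Gamma=W^{1/2}V\Lambda^{-1/2}$ and $VV^\top=S^{-1}$,
\begin{equation}\label{conj}
V\dg(u)V^{-1}=W^{-1/2}\,\Gamma\dg(u)\Gamma^\top\,W^{1/2},\qquad
\Gamma\Lambda\Gamma^\top=W^{1/2}S^{-1}W^{1/2}.
\end{equation}
Write $\kappa(A)=\|A\|\|A^{-1}\|$. The norm of $V\dg(u)V^{-1}$ is at most $\|u\|_\infty\kappa(S)^{1/2}$, and by \eqref{conj} it is also at most $\|u\|_\infty\kappa(W)^{1/2}$. It is thus bounded by $\|u\|_\infty\kappa(S)^{1/4}\kappa(W)^{1/4}$, which is integrable by independence and Lemma~\ref{lem_int}(i).

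Now condition on $X$ and put $K=\E[\Gamma\dg(u)\Gamma^\top\mid X]$. Let $v$ be a unit eigenvector of $W$ and let $J=I_p-2vv^\top$. Replacing $S$ by $JSJ$ preserves its distribution. As $J$ commutes with $W$, the second identity in \eqref{conj} shows that this replacement preserves $\lambda$ and changes $\Gamma$ to $J\Gamma$, up to column signs. Hence $K=JKJ$. So $K$ commutes with every such $vv^\top$, and therefore with $W^{1/2}$. The first identity in \eqref{conj} gives $\E[V\dg(u)V^{-1}\mid X]=K$.
\end{proof}

Put $w_k=\lambda_k^{-1}+\sum_{l\ne k}|\lambda_k-\lambda_l|^{-1}$. We call $\psi:\cC\to\R^p$ \emph{regular} if it is locally Lipschitz and, for every $k$ and every parameter value,
\begin{equation}\label{reg}
\E\left[\frac{\psi_k^2}{\lambda_k}+\Bigl(1+\frac{|\psi_k|}{m}\Bigr)\bigl(w_k|\psi_k|+|\partial_k\psi_k|\bigr)\right]<\infty.
\end{equation}
The estimator need not be continuous where two eigenvalues meet. By Lemma~\ref{lem_int}(ii), condition \eqref{reg} holds whenever $n\ge p+2$ and all $\psi_k$ and $\lambda_k\partial_k\psi_k$ are bounded. This covers every application below.

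\begin{theorem}\label{th_main}
Let $n\ge p$ and $p\le m\le\infty$. If $\psi$ is regular, then
\begin{equation}\label{risk}
R(M,\Sigma,\hat M_\psi)=n\Sigma+\Sigma^{1/2}\,\E\,[\Gamma D\Gamma^\top]\,\Sigma^{1/2},
\end{equation}
where $D$ is diagonal with entries
\begin{equation}\label{Dkk}
D_{kk}=\frac{\psi_k(\psi_k-2a)}{\lambda_k}-2(\cD\psi)_k-\frac{\lambda_k}{m}\bigl(\cD(\psi^2/\lambda)\bigr)_k.
\end{equation}
\end{theorem}

\begin{proof}
Multiplying $X$, $Z$ and $M$ on the right by $\Sigma^{-1/2}$ preserves $\lambda$ and $\Gamma$, and changes $R$ to $\Sigma^{-1/2}R\Sigma^{-1/2}$. So let $\Sigma=I_p$. With $G=X-\hat M_\psi$ and $q=\psi^2/\lambda$, we have $G^\top G=V^{-\top}\dg(q)V^{-1}$.

First let $u$ be Lipschitz with compact support in $\cC$. For fixed $Z$ of full rank, the field in \eqref{divX}, extended by zero, is a compactly supported Lipschitz function of $X$. The same holds for the field in \eqref{divZ} as a function of $Z$, for fixed $X$ of full rank. For such a field $g$ and a matrix $Y$ of independent normal entries with unit variance, Gaussian integration by parts gives $\E\,(Y-\E Y)^\top g(Y)=\E\,\mdiv_Yg$. Apply this conditionally to each field, note that $Z^\top ZV=mV^{-\top}$, and use Lemmas~\ref{lem_two} and~\ref{lem_sym}. The result is
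\begin{align}
\E\,[(X-M)^\top XV\dg(u/\lambda)V^{-1}]&=\E\,[\Gamma\dg(au/\lambda+\cD u)\Gamma^\top],\label{id1}\\
\E\,[V^{-\top}\dg(u)V^{-1}]&=\E\,[\Gamma\dg(u-m^{-1}\lambda\cD u)\Gamma^\top].\label{id2}
\end{align}
The expectations on the left exist because $\|XV\|^2=\lambda_1$ and $\|V^{-1}\|^2=\|S\|$. For $m=\infty$, \eqref{id2} is trivial.

Next we remove the support condition. Fix a smooth compactly supported $\zeta:\R\to[0,1]$ with $\zeta(0)=1$, and set
\[
\chi_j(\lambda)=\prod_{k=1}^p\zeta\bigl(j^{-1}\log(\lambda_k-\lambda_{k+1})\bigr),\qquad\lambda_{p+1}=0.
\]
Each $\chi_j$ has compact support in $\cC$. Moreover $\chi_j\to1$ pointwise, $|\partial_k\chi_j|\le\|\zeta'\|_\infty w_k/j$, and
\[
(\cD(\chi_ju))_k=\chi_j(\cD u)_k+2u_k\partial_k\chi_j.
\]
Using $\lambda_k/(\lambda_l|\lambda_k-\lambda_l|)\le w_l$ for $l\ne k$, we also have
\[
|(\cD\psi)_k|\le2|\partial_k\psi_k|+\sum_lw_l|\psi_l|,\qquad
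\lambda_k|(\cD q)_k|\le4|\psi_k\partial_k\psi_k|+2\sum_lw_l\psi_l^2.
\]
Take $u=\chi_j\psi$ in \eqref{id1} and $u=\chi_jq$ in \eqref{id2}. Since $\Gamma$ is orthogonal, these bounds and \eqref{reg} give dominated convergence on both right-hand sides as $j\to\infty$. Fatou's lemma for the trace of \eqref{id2} then shows that $\E\tr(G^\top G)<\infty$, so dominated convergence applies on the left-hand sides too. Hence
\begin{align*}
\E\,(X-M)^\top G&=\E\,[\Gamma\dg(a\psi/\lambda+\cD\psi)\Gamma^\top],\\
\E\,G^\top G&=\E\,[\Gamma\dg(q-m^{-1}\lambda\cD q)\Gamma^\top].
\end{align*}
Substitution into $R=nI_p-\E\,(X-M)^\top G-\E\,G^\top(X-M)+\E\,G^\top G$ proves \eqref{risk}.
\end{proof}

For $m=\infty$ and $\phi=\psi/\lambda$, formula \eqref{Dkk} reads $D_{kk}=\lambda_k\phi_k^2-2\alpha_k$, where $\alpha_k$ is given by \eqref{alpha} with $\nu=n$ and $\mu=\lambda$. The choice $\phi_k=-2\partial_kH$ for a scalar function $H$ gives the formula in Theorem~3.1 of \cite{M23}. Taking $\tr(\Sigma^{-1}R)$ in \eqref{risk} eliminates $\Gamma$ and returns the scalar formulas of \cite{Stein74,Konno,TK15}.

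Although $\Gamma$ depends on $\Sigma$, the matrix $D$ does not. Domination can therefore be checked through $p$ differential inequalities.

\begin{corollary}\label{cor_dom}
Let $\psi$ and $\psi^0$ be regular, with corresponding matrices $D$ and $D^0$. If $D_{kk}\le D^0_{kk}$ almost everywhere on $\cC$ for every $k$, then $\hat M_\psi$ dominates $\hat M_{\psi^0}$. In particular, $\hat M_\psi$ is matrix minimax if every $D_{kk}$ is nonpositive.
\end{corollary}

\section{Examples with known covariance}\label{sec:known}

In this section $m=\infty$ and $n\ge p+2$. For a constant vector $c\in\R^p$, the estimator $\hat M_c$ keeps the singular vectors of $X$ and replaces $\sigma_k(X)$ by $\sigma_k(X)-c_k/\sigma_k(X)$. Within this class Corollary~\ref{cor_dom} has a converse, which determines the domination order completely. The converse is proved by letting the signal grow, a device also used in \cite{AKS} for column-wise shrinkage.

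\begin{theorem}\label{th_const}
Let $b,c\in\R^p$ and $\eta=c-b$. Then $\hat M_c$ dominates $\hat M_b$ if and only if $\eta_1\ge\dots\ge\eta_p$ and
\begin{equation}\label{iff}
(c_k-a)^2-(b_k-a)^2\le2\sum_{l>k}(\eta_k-\eta_l),\qquad k=1,\dots,p.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{th_main}, the risk of $\hat M_c$ minus that of $\hat M_b$ is $\E_MF(X)$, where $F(X)=V\dg(\Delta)V^\top$ and
\[
\Delta_k=\frac{(c_k-a)^2-(b_k-a)^2}{\lambda_k}-2\sum_{l\ne k}\frac{\eta_k-\eta_l}{\lambda_k-\lambda_l}.
\]
If $\eta$ is nonincreasing, each term of the sum is nonnegative, and those with $l>k$ are at least $(\eta_k-\eta_l)/\lambda_k$. Then \eqref{iff} gives $\Delta_k\le0$, which proves sufficiency.

Conversely, let $M_0$ have distinct positive singular values, and let $N$ be an $n\times p$ matrix of independent standard normal entries. Since $F(tX)=t^{-2}F(X)$,
\[
t^2\,\E_{tM_0}F(X)=\E\,F(M_0+N/t)\longrightarrow F(M_0)\qquad(t\to\infty).
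\]
To justify the limit, note that $F$ is continuous at $M_0$ and that $F(M_0+N)$ is integrable by Lemma~\ref{lem_int}(ii). Outside the Euclidean ball of radius $r$ around $M_0$, the density of $M_0+N/t$ is at most $t^{np}e^{-(t^2-1)r^2/2}$ times that of $M_0+N$ for $t\ge1$. The contribution of this region thus tends to zero for each $r>0$.

Domination therefore forces $\Delta_k\le0$ throughout $\cC$. Letting $\lambda_k-\lambda_{k+1}\to0$ while the other gaps stay fixed gives $\eta_k\ge\eta_{k+1}$. Putting $\lambda_l=t^{-l}$ in $\lambda_k\Delta_k\le0$ and letting $t\to\infty$ gives \eqref{iff}.
\end{proof}

Consider the weights
\begin{equation}\label{weights}
c_k=n-p-1+s(p-k),\qquad s\ge0.
\end{equation}
The Efron--Morris estimator has $s=0$. The estimator with $s=2$ goes back to \cite{Stein74} and is called Stein's estimator in \cite{M23}.

\begin{corollary}\label{cor_stein}
Let $p\ge2$ and $n\ge p+2$.
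\begin{enumerate}
\item[(i)] Stein's estimator is matrix minimax if and only if
\[
n\ge p+1+\sqrt{2(p-1)(p-2)}.
\]
\item[(ii)] The estimator with weights \eqref{weights} dominates the Efron--Morris estimator if and only if $s\le p/(p-1)$. In particular, Stein's estimator does so for $p=2$ and for no $p\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $j=p-k\in\{0,\dots,p-1\}$. For $b=0$ and $s=2$, condition \eqref{iff} is $2j(j-1)\le a^2$. For $b=(a,\dots,a)$ it is $s^2j^2\le sj(j+1)$. In both cases $\eta$ is nonincreasing, and the inequality for $j=p-1$ implies the others.
\end{proof}

For $p=10$, for instance, the exact condition in (i) is $n\ge23$. The sufficient condition of \cite{M23} is $n\ge29$, while the simulations there suggested $n\ge12$. Those simulations used a mean with equal singular values, whereas the proof above finds the failure at large and widely separated ones. Part (ii) likewise disproves, for $p\ge3$, the domination suggested by the numerical comparison in \cite{M23}.

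The remaining question concerns the positive-part estimators, for which $\psi_k=\min(\lambda_k,c_k)$. Stein \cite{Stein74} asserted that $s=2$ improves on $s=0$ in the Frobenius risk $\tr R$, and \cite{M23} notes that a proof is missing. The next proposition contains Stein's assertion.

\begin{proposition}
The positive-part estimator with weights \eqref{weights} dominates the positive-part Efron--Morris estimator in matrix quadratic risk if $0<s\le1$, and in Frobenius risk if $0<s\le2$.
\end{proposition}

\begin{proof}
The two functions $\psi$ differ by $\eta_k=\min\{(\lambda_k-a)_+,\,s(p-k)\}$. This is nonincreasing in $k$ and satisfies $\partial_k\eta_k\ge0$. The difference of the entries \eqref{Dkk} is
\[
\Delta_k=\frac{\eta_k^2}{\lambda_k}-4\,\partial_k\eta_k-2\sum_{l\ne k}r_{kl},\qquad
r_{kl}=r_{lk}=\frac{\eta_k-\eta_l}{\lambda_k-\lambda_l}\ge0.
\]
For $l>k$ we have $\eta_l\le\min\{\eta_k,s(p-l)\}$. Together with $\eta_k\le s(p-k)$, this gives
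\[
\lambda_k\sum_{l>k}r_{kl}\ge\sum_{j=0}^{p-k-1}(\eta_k-sj)_+\ge\int_0^{p-k}(\eta_k-st)_+\,\rd t=\frac{\eta_k^2}{2s}.
\]
Hence $\Delta_k\le(1-1/s)\eta_k^2/\lambda_k$, which proves the first claim. Each $r_{kl}$ with $k<l$ occurs twice in $\sum_k\Delta_k$. So $\sum_k\Delta_k\le(1-2/s)\sum_k\eta_k^2/\lambda_k$, which proves the second.
\end{proof}

\section{Examples with unknown covariance}\label{sec:unknown}

In this section $p\ge2$, $n\ge p+2$ and $p\le m<\infty$. Put
\[
T=\tr(W^{-1}S)=\sum_l\lambda_l^{-1}.
\]
The Efron--Morris estimator with estimated covariance is $X(I_p-cW^{-1}S)$ for a scalar $c$. It corresponds to $\psi_k\equiv c$.

\begin{proposition}\label{prop_EM}
The estimator $X(I_p-cW^{-1}S)$ is not matrix minimax for any $c\ne0$.
\end{proposition}

\begin{proof}
Formula \eqref{Dkk} gives $D_{kk}=\{c^2(1+1/m)-2ac\}/\lambda_k+c^2T/m$. Let $\Sigma=I_p$. By \eqref{conj}, the matrix $\Gamma\Lambda^{-1}\Gamma^\top=W^{-1/2}SW^{-1/2}$ has mean $\Omega=\E\,W^{-1}$. Therefore
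\begin{equation}\label{EMrisk}
R=nI_p+\{c^2(1+1/m)-2ac\}\,\Omega+\frac{c^2}{m}(\tr\Omega)\,I_p.
\end{equation}
Let $M_{11}=t$ be the only nonzero entry of $M$. The reciprocal of $(W^{-1})_{jj}$ is the squared distance of the $j$-th column of $X$ from the span of the other columns. Given those columns, it is a noncentral chi-square variable with $a+2$ degrees of freedom. For $j\ge2$ the noncentrality is zero, so $\Omega_{jj}=1/a$. For $j=1$ it is $t^2$ times an almost surely positive variable that does not depend on $t$. The conditional mean of $(W^{-1})_{11}$ is then at most $1/a$ and tends to zero as $t\to\infty$, so $\Omega_{11}\to0$. It follows that $R_{11}\to n+c^2(p-1)/(ma)>n$.
\end{proof}

The last term of \eqref{EMrisk} adds risk in every direction, including those where the signal is too strong for shrinkage to compensate. We repair this by damping the Efron--Morris term and adding a scalar shrinkage term:
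\begin{equation}\label{new}
\hat M_*=X-\gamma X\Bigl(\theta\,W^{-1}S+\frac{1}{\lambda_1}I_p\Bigr),\qquad
\theta=\Bigl(1+\frac{\lambda_1T}{m}\Bigr)^{-1/2},\quad\gamma=\frac{am}{2(m+3)}.
\end{equation}
Adding scalar shrinkage is a familiar way of lowering the scalar risk \cite{EM76,TK07}. Here it offsets the last term of \eqref{Dkk}, and the damping factor $\theta$ keeps that term small enough to be offset. We measure the total risk reduction by
\[
\gain(M,\Sigma,\hat M)=np-\tr\{\Sigma^{-1}R(M,\Sigma,\hat M)\}.
\]

\begin{theorem}\label{th_new}
The estimator $\hat M_*$ is matrix minimax, and $\gain(M,\Sigma,\hat M_*)\ge a\gamma\,\E[\theta T]$.
\end{theorem}

\begin{proof}
The estimator has $\psi_k=\gamma(\theta+x_k)$, where $x_k=\lambda_k/\lambda_1\in(0,1]$. Since $\lambda_1T=1+\sum_{l\ge2}\lambda_1/\lambda_l$, the quantity $\lambda_k\partial_k\log\theta$ lies in $[-1/2,0]$ for $k=1$ and in $[0,1/2]$ for $k\ge2$. So $\psi$ is regular, and
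\begin{equation}\label{derbound}
\lambda_1\partial_1\psi_1\ge-\gamma\theta/2\ge-\psi_1/4,\qquad\partial_k\psi_k\ge0\quad(k\ge2).
\end{equation}
As $p\ge2$, it follows that $(\cD\psi)_k=2\partial_k\psi_k+\gamma(p-1)/\lambda_1\ge0$ for every $k$.

Next let $q_k=\psi_k^2/\lambda_k=\gamma^2(\theta^2/\lambda_k+2\theta/\lambda_1+\lambda_k/\lambda_1^2)$. By \eqref{derbound},
\[
-2\lambda_k\partial_kq_k=2q_k-4\psi_k\partial_k\psi_k\le3q_k.
\]
By the definition of $\theta$,
\[
-\lambda_k\sum_{l\ne k}\frac{q_k-q_l}{\lambda_k-\lambda_l}
=\gamma^2\sum_{l\ne k}\Bigl(\frac{\theta^2}{\lambda_l}-\frac{\lambda_k}{\lambda_1^2}\Bigr)
\le\gamma^2\theta^2T=\frac{\gamma^2m(1-\theta^2)}{\lambda_1}.
\]
Inserting these bounds into \eqref{Dkk} gives
\[
\lambda_kD_{kk}\le(1+3/m)\psi_k^2+\gamma^2x_k(1-\theta^2)-2a\psi_k.
\]
The inequality $(\theta+x)^2+x(1-\theta^2)\le2(\theta+x)$ holds at $x=0$ and $x=1$, and hence on $[0,1]$ by convexity. Using it together with $\psi_k\le2\gamma$, we find
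\[
\lambda_kD_{kk}\le\{2\gamma(1+3/m)-2a\}\psi_k=-a\psi_k.
\]
Corollary~\ref{cor_dom} gives matrix minimaxity. By \eqref{risk}, the gain is $-\E\tr D\ge a\gamma\,\E[\theta T]$.
\end{proof}

We now show that no matrix minimax estimator can do substantially better. For $\tau_1\ge\dots\ge\tau_p\ge0$, define
\[
\Theta_\tau=\bigl\{(M,\Sigma):\sigma_k(M\Sigma^{-1/2})^2\le n\tau_k\text{ for }k=1,\dots,p\bigr\}
\]
and
\begin{equation}\label{rate}
d=\sum_{k=1}^p\frac{1}{1+\tau_k},\qquad
\rho(\tau)=n\min\left\{d,\ \sqrt{\frac{md}{1+\tau_1}}\right\}.
\end{equation}
Thus $\tau_k$ bounds the $k$-th signal-to-noise ratio, and $d$ is the effective number of directions with a weak signal.

The upper bound on the gain uses the Gaussian prior of Efron and Morris \cite{EM72} with a random orientation. Put $\varepsilon_k=1/(1+\tau_k)$. Let $Q=(o_1,\dots,o_p)$ be Haar distributed on $O(p)$, let $N$ be an independent $n\times p$ matrix of independent standard normal entries, and set
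\begin{equation}\label{prior}
\Sigma=Q\dg(\varepsilon)Q^\top,\qquad M=N\dg(1-\varepsilon)^{1/2}Q^\top.
\end{equation}
The proof of the next lemma integrates by parts in the parameter, as in the van Trees inequality \cite{GL}.

\begin{lemma}\label{lem_bayes}
Under the prior \eqref{prior}, the mean of $\gain(M,\Sigma,\hat M)$ is at most $4\rho(\tau)$ for every matrix minimax estimator $\hat M$, invariant or not.
\end{lemma}

\begin{proof}
In this proof, expectations are taken over both the parameter and the data. Given $(Q,S)$, the entries of $X$ are independent standard normal. So $X$ is independent of $(Q,S)$, and $\E[X-M\mid X,S,Q]=X\Sigma$. The matrix $G=X-\hat M$ is a function of $(X,S)$, and it is square integrable because $R\preceq n\Sigma\preceq nI_p$. Expanding the loss gives
\begin{equation}\label{dir}
0\le\E\,[o_k^\top(n\Sigma-R)o_k]=\E\,\bigl[2\varepsilon_k(Xo_k)^\top Go_k-\|Go_k\|^2\bigr].
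\end{equation}
The right-hand side is at most $\varepsilon_k^2\,\E\|Xo_k\|^2=n\varepsilon_k^2$. Dividing by $\varepsilon_k$ and summing over $k$, we obtain
\begin{equation}\label{twobounds}
\E\gain\le\min\{nd,\ 2\,\E\tr(X^\top G)\}.
\end{equation}
Moreover, \eqref{dir} with $k=1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{small}
\E\|Go_1\|^2\le4n\varepsilon_1^2.
\end{equation}

We transfer this bound from the direction $o_1$ to the other directions. Given $(X,S)$, the density of $Q$ with respect to Haar measure is proportional to $e^{\ell}$, where
\[
\ell=-\frac m2\sum_j\frac{o_j^\top So_j}{\varepsilon_j}.
\]
Fix $k\ge2$, and let $L$ denote the derivative at $t=0$, for fixed $(X,S)$, along the rotation
\[
(o_1,o_k)\mapsto(o_1\cos t+o_k\sin t,\ o_k\cos t-o_1\sin t).
\]
Then $L\ell=-\xi_k$, where $\xi_k=m(\varepsilon_1^{-1}-\varepsilon_k^{-1})\,o_1^\top So_k$. The rotation preserves Haar measure, so $L(Fe^\ell)$ has Haar integral zero for every smooth $F$. The choice $F=(Xo_k)^\top Go_1$ yields
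\[
\E\,\bigl[(Xo_k)^\top Go_k-(Xo_1)^\top Go_1\bigr]=\E\,\bigl[\xi_k(Xo_k)^\top Go_1\bigr].
\]
Summing over $k\ge2$, we get
\begin{equation}\label{transfer}
\E\tr(X^\top G)=\E\,[(Xz)^\top Go_1],\qquad z=p\,o_1+\sum_{k\ge2}\xi_ko_k.
\end{equation}
Given $Q$, the variable $m\,o_1^\top So_k=(Zo_1)^\top Zo_k$ has mean zero and variance $m\varepsilon_1\varepsilon_k$. Therefore
\[
\E\,\xi_k^2=\frac{m(\varepsilon_k-\varepsilon_1)^2}{\varepsilon_1\varepsilon_k}\le m\Bigl(\frac{\varepsilon_k}{\varepsilon_1}-1\Bigr).
\]
Since $X$ is independent of $z$ and $m\ge p$,
\[
\E\|Xz\|^2=n\,\E\|z\|^2\le n\Bigl(p^2+\frac{md}{\varepsilon_1}-mp\Bigr)\le\frac{nmd}{\varepsilon_1}.
\]
By \eqref{small}, \eqref{transfer} and the Cauchy--Schwarz inequality, $\E\tr(X^\top G)\le2n\sqrt{md\varepsilon_1}$. The lemma now follows from \eqref{twobounds}.
\end{proof}

\begin{theorem}\label{th_opt}
Let $p\ge2$, $n\ge p+2$, $p\le m<\infty$ and $\tau_1\ge\dots\ge\tau_p\ge0$.
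\begin{enumerate}
\item[(i)] Every matrix minimax estimator $\hat M$ satisfies
\[
\inf_{\Theta_\tau}\gain(M,\Sigma,\hat M)\le128\,\rho(\tau).
\]
\item[(ii)] The estimator \eqref{new}, which does not depend on $\tau$, satisfies
\[
\inf_{\Theta_\tau}\gain(M,\Sigma,\hat M_*)\ge\frac{a\gamma\,(1-\sqrt{p/m})^2}{9\sqrt2\,n^2}\,\rho(\tau).
\]
If $n\ge2p$ and $m\ge2p$, the coefficient of $\rho(\tau)$ is bounded below by a positive absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Gordon's inequalities \cite[Theorem~II.13]{DS}: a $\nu\times p$ matrix $Y$ of independent standard normal entries with $\nu\ge p$ satisfies
\begin{equation}\label{gordon}
\sqrt\nu-\sqrt p\le\E\,\sigma_p(Y)\le\E\,\sigma_1(Y)\le\sqrt\nu+\sqrt p.
\end{equation}

(i) Take the prior \eqref{prior} with $\tau/16$ in place of $\tau$. Then $M\Sigma^{-1/2}=N\dg(\tau/16)^{1/2}Q^\top$, so $(M,\Sigma)\in\Theta_\tau$ whenever $\|N\|\le4\sqrt n$. By \eqref{gordon} and Markov's inequality, this event has probability at least $1/2$. The gain of $\hat M$ is nonnegative everywhere. Lemma~\ref{lem_bayes} therefore gives
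\[
\tfrac12\inf_{\Theta_\tau}\gain\le4\rho(\tau/16)\le64\rho(\tau).
\]

(ii) By invariance we may take $\Sigma=I_p$. Put $y=\sigma_p(S)/(\sqrt n+\|X-M\|)^2$. Weyl's inequality gives
\[
\lambda_k=\sigma_k(XS^{-1/2})^2\le\frac{(\sqrt{n\tau_k}+\|X-M\|)^2}{\sigma_p(S)}\le\frac{1+\tau_k}{y}.
\]
Hence $T\ge yd$, and
\[
\theta T=\Bigl(\frac1{T^2}+\frac{\lambda_1}{mT}\Bigr)^{-1/2}
\ge y\Bigl(\frac1{d^2}+\frac{1+\tau_1}{md}\Bigr)^{-1/2}\ge\frac{y\,\rho(\tau)}{\sqrt2\,n}.
\]
Independence, Jensen's inequality and \eqref{gordon} give $\E\,y\ge(1-\sqrt{p/m})^2/(9n)$. The stated bound follows from Theorem~\ref{th_new}. Finally, if $n,m\ge2p\ge4$, then $a\ge n/4$, $\gamma\ge2a/7$ and $p/m\le1/2$.
\end{proof}

For $n,m\ge2p$, the best gain that a matrix minimax estimator can guarantee on $\Theta_\tau$ is thus of exact order $\rho(\tau)$, uniformly in $n$, $p$, $m$ and $\tau$. For matrices of rank at most one, $\tau=(t,0,\dots,0)$, this order is
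\[
np\,\min\left\{1,\ \sqrt{\frac{m}{p(1+t)}}\right\}.
\]
A fixed fraction of the risk can be saved only if $m$ is at least of order $p(1+t)$, and the guaranteed gain tends to zero as $t\to\infty$ for every finite $m$.

This effect requires both unknown covariance and matrix minimaxity. By the proof of Proposition~\ref{prop_EM} and invariance, $\tr\Omega\ge(p-1)/a$ at every matrix of rank one. With known covariance, the Efron--Morris estimator is matrix minimax and gains $a^2\tr\Omega\ge a(p-1)$ there. With unknown covariance and $c=am/(m+p+1)$, formula \eqref{EMrisk} shows that it still gains at least $a(p-1)m/(m+p+1)$, but it is no longer matrix minimax.

We have not optimized the constants in Theorem~\ref{th_opt}. The theorem also leaves open the uniform order of the best gain when $n/p$ or $m/p$ approaches one.

\appendix
\section{Integrability}

\begin{lemma}\label{lem_int}
Let $\Sigma=I_p$, $n\ge p$ and $p\le m\le\infty$.
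\begin{enumerate}
\item[(i)] The variables $\kappa(W)^{1/4}$ and $\kappa(S)^{1/4}$ are integrable.
\item[(ii)] If $n\ge p+2$, then every $w_k$ is integrable.
\end{enumerate}
By invariance, (ii) holds for every $\Sigma$.
\end{lemma}

\begin{proof}
The density of $(X,Z)$, or of $X$ if $m=\infty$, is bounded by a constant depending on $M$ and the dimensions times the density of independent $\mathrm{N}(0,2)$ entries. It suffices to work under the latter distribution.

(i) We have $\kappa(W)\le(\tr W)^p/\det W$. The trace has all moments. Up to scale, the determinant is a product of independent chi-square variables with at least one degree of freedom each, so $\E(\det W)^{-1/3}<\infty$. H\"older's inequality with exponents $4$ and $4/3$ proves the claim for $W$. The same argument applies to $S$ when $m<\infty$.

(ii) We use the classical eigenvalue densities in \cite[Sections~3.2 and~3.3]{Muirhead}. For $m<\infty$, the vector $f=\lambda/m$ has density on $\cC$ proportional to
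\[
\prod_jf_j^{a/2}(1+f_j)^{-(n+m)/2}\prod_{i<j}(f_i-f_j).
\]
Since $|f_i-f_j|\le(1+f_i)(1+f_j)$, the product of this density and $w_k$ is at most a constant times
\[
\prod_j(1+f_j^{-1})\,f_j^{a/2}(1+f_j)^{p-1-(n+m)/2}.
\]
Each factor is of order $f_j^{a/2-1}$ at zero and $f_j^{(p-m-3)/2}$ at infinity. It is integrable because $a\ge1$ and $m\ge p$. For $m=\infty$, the density of $\lambda$ is proportional to $\prod_j\lambda_j^{a/2}e^{-\lambda_j/4}\prod_{i<j}(\lambda_i-\lambda_j)$, and the same argument applies.
\end{proof}

\end{document}
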